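\documentclass[12pt,a4paper]{article}
\usepackage{amsmath, amssymb}

\newcommand{\E}{{\mathbf E}}
\newcommand{\Pp}{{\mathbf P}}
\newcommand{\cR}{{\mathcal R}}
\newcommand{\cE}{{\mathcal E}}
\newcommand{\cM}{{\mathcal M}}
\newcommand{\cJ}{{\mathcal J}}
\newcommand{\Erl}{\mathrm{Erl}}

\begin{document}
\sloppy

\title{Queue Skipping Stations in Series: Optimal Utilization and a Staircase Law for the Idle Capacity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\bf Abstract.}
We study identical exponential single-server stations in series under the queue skipping policy. A station that is offered a batch of customers keeps the larger of this batch and its current content, and passes the smaller one on. Batches arrive in a Poisson stream of intensity $r\lambda(t)$, the service intensity is $\mu(t)$, and the batch size has any distribution with finite mean. We show that the first $K$ stations minimize the number of idle servers among all policies for $K$ servers without waiting room that neither split nor merge batches. We then compute this minimum as $r\to\infty$ and $K/r\to\kappa>0$. For positive continuous periodic intensities, and more generally, there are thresholds $\kappa_1(t)\ge\kappa_2(t)\ge\dots$ such that for $\kappa_{\ell+1}(t)<\kappa<\kappa_\ell(t)$ the mean number of idle servers is asymptotic to an explicit constant times $r^{1-\ell}$. For constant intensities we also resolve the thresholds, where the order is $r^{3/2-\ell}$, and we show that the loss lies between Erlang's value and Erlang's value divided by the mean batch size. Both bounds are asymptotically attained.

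{\bf keywords:}
queue skipping policy, stations in series, time-varying queueing system, Erlang loss formula, many-server asymptotics.

\section{Introduction}

A service system without waiting room has to throw work away, and its owner wants to do this in the way that keeps the servers busiest. The simplest rule is pure blocking: an arrival that finds all $K$ servers busy is rejected. Its performance is given by Erlang's formula \cite{sev}, whose asymptotics are classical \cite{jag}. The mean number of idle servers is of order $K$ in underload, $\sqrt K$ at critical load and $1$ in overload. When job sizes are visible, one would like to know the best rule, as one knows that SRPT is best for the response time at a single server \cite{schrage}. One would also like to know what replaces Erlang's formula.

The queue skipping policy is a natural candidate. A job is a batch of customers, and a station keeps the larger of the arriving batch and its current content. Marin and Rossi \cite{marin} found the stationary distribution of one such station. Zeifman, Razumchik, Satin and Kovalev \cite{zrsk} bounded its rate of convergence under time-varying intensities and compared it numerically with pure blocking. The motivation given in \cite{zrsk} is a series of stations, each offloading its discarded batches to the next, in which the policy should raise the utilization of the servers. The results of \cite{zrsk} concern one station, and we know of no analysis of the series. The difficulty is that the input of the second station is no longer Poisson and depends on the state of the first.

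Two neighbouring models are well understood. If all batches have size one, the series is the $M/M/\infty$ system with ranked servers \cite{newell,aldous,egp}. If exact service \emph{durations} are known and the job with the shortest remaining duration is discarded, Tatashev \cite{tat} (see also \cite{atsy}) showed that the number of busy servers is the minimum of $K$ and the infinite-server queue length. This identity fails here, because a discarded batch may outlive those that were kept. Neither model has the sequence of phase transitions found below.\footnote{A size threshold in overload also occurs for SRPT with impatient customers \cite{dong}. For fluid limits of time-varying loss systems with pure blocking see \cite{wang}. In overload the quantities computed here vanish on the fluid scale.}

Let $I_K(t)$ be the mean number of idle servers among the first $K$ stations in the limiting regime. Let $B_n$ be the probability that a batch has at least $n$ customers, and let $m<\infty$ be the mean batch size. For identical exponential servers we prove the following.

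\begin{itemize}
\item For every $K$, the first $K$ stations are optimal among all policies without waiting room that neither split nor merge batches, even those that know future arrivals. Utilization decreases along the series (Theorem~1).

\item The main result is a staircase law (Theorem~2). Let the arrival intensity be $r\lambda(t)$, where $\lambda$ and the service intensity $\mu$ are bounded and continuous, positive at the time $t$ considered, and satisfy (\ref{ass}) below. Let $r\to\infty$ and $K/r\to\kappa>0$. Strictly between the thresholds $\kappa_{\ell+1}(t)$ and $\kappa_\ell(t)$,
$$
I_K(t)\sim\frac{\theta(t)}{1-\theta(t)}\prod_{n=1}^{\ell-1}\frac{\mu(t)}{r\lambda(t)B_n}.
$$
The thresholds and $\theta(t)\in(0,1)$ come from a deterministic recursion. Thus Erlang's single overloaded regime splits into steps, and each step gains a full power of $r$.

\item For constant intensities we find the asymptotics at every threshold. The order is $r^{3/2-\ell}$, and the constant is expressed through the supremum of a Gaussian process (Theorem~3).

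\item For constant intensities the ratio of the fraction of lost customers to Erlang's value always lies in $[1/m,1]$. It tends to $1/m$ in underload and to $1$ in overload (Theorem~4). An iterated Erlang formula bounds $I_K$ from below for all parameters. It is exact for one station and for unit batches, and asymptotically exact off the thresholds (Theorem~5).
\end{itemize}

\noindent
We do not treat stations of unequal speed, or the thresholds themselves when the intensities vary in time.

Section~2 defines the model and its limiting regime. Section~3 contains the results; each of its subsections is a proof that ends with the statement proved. Examples are given in Section~4 and closing remarks in Section~5.

\section{System description}

The stations are numbered $1,2,\dots$, and $X_k(t)$ is the number of customers at station $k$. Only finitely many stations are non-empty. Batches arrive at station~1 in a Poisson stream of intensity $r\lambda(t)$, where $r>0$ is a scale parameter. Their sizes are independent with a fixed distribution $\{b_n,\,n\ge1\}$. Put
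$$
B_n=\sum_{j\ge n}b_j,\qquad m_n=\sum_{j\ge n}B_j,\qquad m=m_1<\infty .
$$
Each non-empty station serves its customers one at a time with intensity $\mu(t)$. If a batch offered to a station is larger than the content of the station, it takes the place of that content, which is offered to the next station as one batch. Otherwise the batch itself is offered to the next station. Transfers take no time. An arrival of size $j$ therefore acts on the state $x$ by
\begin{equation}
x_k\mapsto\max\bigl(x_k,\min(j,x_1,\dots,x_{k-1})\bigr),\qquad k\ge1. \label{map}
\end{equation}
The first $K$ stations are not affected by the others. They form a loss system, in which customers passed beyond station $K$ count as lost.

Write $M(s,t)=\int_s^t\mu(u)\,du$. Throughout, $\lambda$ and $\mu$ are non-negative, bounded and continuous on $\mathbb R$, and for some $C_0,c_0>0$
\begin{equation}
e^{-M(s,t)}\le C_0e^{-c_0(t-s)},\qquad s\le t. \label{ass}
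\end{equation}
This holds for all continuous periodic intensities with $\mu\not\equiv0$. Put $\Lambda=(C_0/c_0)\sup\lambda$. By \emph{constant intensities} we mean $\lambda\equiv\mu\equiv1$, so that $r$ is the ratio of the arrival and service intensities.

For fixed $K$ and $n\ge1$ let
$$
N_n=\#\{k\ge1:X_k\ge n\},\qquad H_n=\#\{k\le K:X_k<n\},\qquad Y_n=H_{n+1}-H_n .
$$
By (\ref{map}), an arrival of size $j$ adds to the set $\{k:X_k\ge n\}$ its smallest missing index if $n\le j$, and leaves it unchanged if $n>j$. So $(H_n)_{n\ge1}$ is a Markov chain with the transitions
\begin{equation}
\begin{aligned}
&H_n\to(H_n-1)^+\ \text{for all } n\le j &&\text{with intensity } r\lambda(t)b_j,\\
&H_n\to H_n+1 &&\text{with intensity } \mu(t)Y_n .
\end{aligned}\label{dyn}
\end{equation}

We now construct the limiting regime. Give each station a Poisson clock of intensity $\mu(t)$. All transitions are monotone, so the process $X^s(t)$ started empty at time $s$ increases as $s$ decreases. Call the limit $X(t)$. A batch is served with the same intensity wherever it stands, so the sizes of all batches in the infinite series evolve as in an infinite-server queue. Hence (see, for example, \cite{emw}) the variables $N_n(t)-N_{n+1}(t)$ are independent and Poisson, and
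$$
\rho_n(t):=\E N_n(t)=r\int_{-\infty}^t\lambda(u)\,\E B_{n+S(u,t)}\,du .
$$
Here $S(u,t)$ is the number of rings of one clock in $(u,t]$. For $X^s$ the same holds with the integral taken over $[s,t]$.

The integral $\int_{-\infty}^v\Pp(S(u,v)=j)\,du$ is the mean length of a gap between rings, read backwards from $v$. By (\ref{ass}) it is at most $C_0/c_0$. Therefore
\begin{equation}
\rho_n(t)\le r\Lambda m_n, \label{rho}
\end{equation}
and the times $u<s$ contribute at most $r\Lambda\,\E m_{1+S(s,t)}$ to $\rho_n(t)$. So $X(t)$ contains finitely many customers, the limit is attained at a finite $s$, and $X$ obeys the same dynamics. Moreover, for every $L$,
$$
\Pp(X^s(t)\ne X(t))\le r\Lambda\bigl(L\,\E m_{1+S(s,t)}+m_L\bigr).
$$
The process started from a state $x$ at time $s$ dominates $X^s$, and has on average $\sum_k\E(x_k-S(s,t))^+$ more customers at time $t$. Thus, from any initial state, the total variation distance to the law of $X(t)$ tends to zero as $t-s\to\infty$.\footnote{The light tail assumed in \cite{zrsk} is not needed here.} The law of $X(t)$ is periodic if $\lambda$ and $\mu$ have a common period, and stationary if they are constant.

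Unless stated otherwise, everything below refers to this regime. We write $h_n(t)=\E H_n(t)$, so that $I_K(t)=h_1(t)$. From (\ref{dyn}),
\begin{equation}
h_n'=\mu(h_{n+1}-h_n)-r\lambda B_n\Pp(H_n>0). \label{ode}
\end{equation}

\section{Main results}

\subsection{Optimality}

Consider any system of $K$ servers of intensity $\mu(t)$, fed by the same arrivals. Each server holds at most one batch and works whenever it holds one. There is no other storage. A policy is \emph{admissible} if it only accepts or rejects arriving batches, discards customers or whole batches, and moves batches between servers. It may act at any time and may use the whole arrival stream, but not future service completions.

Start such a system and the first $K$ stations from the same state. Let $\widetilde H_n$ be the number of its servers that hold fewer than $n$ customers. Couple the systems by $K$ clocks, the $i$th of which drives the server with the $i$th largest content in each. We claim that $\widetilde H_n\ge H_n$ for all $n$ at all times.

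These inequalities say that the sorted contents under the policy are coordinatewise at most the sorted contents of the stations. A ring preserves this, since both $x\mapsto(x-1)^+$ and sorting are monotone. Discarding and moving cannot decrease $\widetilde H_n$. After an arrival of size $j$, the new value of $\widetilde H_n$ is at least $(\widetilde H_n-1)^+$ if $n\le j$, and at least $\widetilde H_n$ otherwise. By (\ref{dyn}) the claim follows. In particular, a ring that completes a service under the policy also completes one at the stations.

Next we compare stations $k$ and $k+1$. Take two copies $(U,V)$ and $(U',V')$ of this pair, initially empty and offered the same batches. We keep them in one of two relations:
$$
\text{(a)}\ \ (U',V')=(V,U);\qquad\qquad \text{(b)}\ \ (U',V')=(U,V)\ \text{and}\ U>V .
$$
In case (a) the copies use the same two clocks crosswise, and in case (b) in the same order. A ring then leads to (a) or (b). So does an arrival in case (b). In case (a), let the copies be $(x,y)$ and $(y,x)$ in some order, with $x\ge y$. A batch of size $j>x$ sends both to $(j,x)$, which is (b). A batch of size $j\le x$ sends them to $(x,\max(y,j))$ and $(\max(y,j),x)$, which is (a). In both relations $U\ge V'$. Letting the starting time tend to $-\infty$, we obtain the second part of the next statement.

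\medskip
\textit{{\bf Theorem 1.} For every $K$, every admissible policy and every common initial state, there is a coupling in which the first $K$ stations have, at all times, no more idle servers and no fewer served customers than the policy. In the limiting regime $X_k(t)$ is stochastically at least $X_{k+1}(t)$ for all $k$. Hence $I_K(t)$ is convex in $K$.}\footnote{For unit batches and constant intensities this is the convexity of Erlang's formula \cite{mess}.}
\medskip

Thus $I_K(t)$ is the smallest mean idle capacity that an admissible policy can reach in the long run. The rest of the section computes it.

\subsection{The staircase law}

Let $r\to\infty$ and $K/r\to\kappa\in(0,\infty)$.

\medskip
\noindent\emph{Step 1. The thresholds.} For a bounded measurable function $f$ put
$$
(\cR_nf)(t)=\sup_{s\le t}\int_s^te^{-M(u,t)}\bigl(\mu(u)f(u)-\lambda(u)B_n\bigr)\,du .
$$
This function is continuous and non-negative. The map $\cR_n$ is monotone and convex, $\cR_n0=0$, and $\cR_nf\le\cR_{n+1}f$. Since $\int_{-\infty}^te^{-M(u,t)}\mu(u)\,du=1$, it is $1$-Lipschitz in the supremum norm, and $\kappa-\Lambda B_n\le\cR_n\kappa\le\kappa$. Hence the functions $y_n^L=\cR_n\cdots\cR_{L-1}\kappa$, where $y_L^L=\kappa$, decrease as $L\to\infty$ to a continuous limit $y_n(t)=y_n(t;\kappa)$, and
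\begin{equation}
y_n=\cR_ny_{n+1},\qquad 0\le y_n^L-y_n\le\Lambda m_L . \label{fluid}
\end{equation}
Also $y_n^L\le y_{n+1}^{L+1}$, so $y_n\le y_{n+1}$. As a function of $\kappa\ge0$, $y_n(t;\kappa)$ is convex, non-decreasing and zero at $0$. Define
\begin{equation}
\kappa_n(t)=\sup\{\kappa\ge0:\ y_n(t;\kappa)=0\}. \label{thr}
\end{equation}
Then $\kappa_1(t)\ge\kappa_2(t)\ge\dots$ and $\kappa_n(t)\le\Lambda m_n\to0$. For constant intensities, $y_n=(\kappa-m_n)^+$ and $\kappa_n=m_n$.

\medskip
\noindent\emph{Step 2. A law of large numbers.} Call an event \emph{negligible} if its probability is at most $e^{-cr}$ for some $c>0$ and all large $r$. We show that for every $n$, every compact interval $\cJ$ and every $\varepsilon>0$,
\begin{gather}
\{H_n(v)>r(y_n(v)+\varepsilon)\ \text{for some}\ v\in\cJ\}\ \text{is negligible}, \label{ld}\\
\sup_{v\in\cJ}\E|H_n(v)/r-y_n(v)|\to0 . \label{lln}
\end{gather}

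By (\ref{fluid}) it is enough to prove (\ref{ld}) with $y_n^L$ in place of $y_n$, for each $L\ge n$. We use downward induction on $n$. For $n=L$ the claim follows from $H_L\le K$.

Let $n<L$, and let $\cM$ be the martingale part of $H_n$. It has unit jumps, of total intensity $O(r)$. By the exponential martingale inequality, the event that its oscillation on a given compact interval exceeds $\varepsilon r$ is negligible. Fix $T>0$. For $v\in\cJ$ with $H_n(v)>0$, let $\sigma$ be the supremum of the zeros of $H_n$ in $[v-T,v]$, or $\sigma=v-T$ if there are none. Since $H_n>0$ on $(\sigma,v]$,
\begin{align*}
H_n(v)={}&e^{-M(\sigma,v)}H_n(\sigma)+\int_\sigma^ve^{-M(u,v)}(\mu H_{n+1}-r\lambda B_n)\,du\\
&+\int_{(\sigma,v]}e^{-M(u,v)}\,d\cM(u).
\end{align*}
The first term is at most $1+KC_0e^{-c_0T}$. The last is at most the oscillation of $\cM$ on $[v-T,v]$, because its integrand is non-decreasing with values in $[0,1]$. Apply the induction hypothesis on $\cJ+[-T,0]$ to the middle term. Outside a negligible event we get, for all $v\in\cJ$,
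$$
H_n(v)\le1+KC_0e^{-c_0T}+r\bigl(y_n^L(v)+2\varepsilon\bigr).
$$
As $T$ and $\varepsilon$ are arbitrary, (\ref{ld}) follows.

In the other direction, (\ref{ode}) and $h_n\ge0$ give $h_n/r\ge\cR_n(h_{n+1}/r)$. Also $h_L\ge K-r\Lambda m_L$ by (\ref{rho}). Iterating and letting $L\to\infty$, we obtain $h_n/r\ge y_n-|K/r-\kappa|$. Together with (\ref{ld}) and $H_n\le K$, this proves (\ref{lln}).

\medskip
\noindent\emph{Step 3. Below a threshold the drift is strictly negative.} Fix $t$ with $\lambda(t)\mu(t)>0$ and $n$ with $\kappa<\kappa_n(t)$. Then $m_n>0$, so $B_n>0$. Put
$$
\alpha=\mu(t)y_{n+1}(t),\qquad \gamma=\lambda(t)B_n .
$$
We show that $\alpha<\gamma$ and that $y_n=0$ in a left neighbourhood of $t$.

Choose $\kappa'\in(\kappa,\kappa_n(t))$ and let $c=\kappa/\kappa'$. By convexity, $y_{n+1}(\cdot\,;\kappa)\le c\,y_{n+1}(\cdot\,;\kappa')$. Since $y_n(t;\kappa')=0$, for all $s\le t$
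$$
F(s):=\int_s^te^{-M(u,t)}(\mu y_{n+1}-\lambda B_n)\,du\le-(1-c)B_n\int_s^te^{-M(u,t)}\lambda\,du .
$$
Dividing by $t-s$ and letting $s\uparrow t$ gives $\alpha\le c\gamma$. So $F$ increases to $F(t)=0$ on some interval $[t-\delta_1,t]$. To the left of that interval $F$ is bounded above by a negative constant. For $v\le t$ close to $t$ it follows that $y_n(v)=e^{M(v,t)}\sup_{s\le v}(F(s)-F(v))=0$.

\medskip
\noindent\emph{Step 4. Going down one level.} Keep $t$, $n$, $\alpha$, $\gamma$ as in Step~3. Write $h\approx w_r$ if $h(t_r)/w_r\to1$ for all $t_r\le t$ with $t_r\to t$. Equivalently, for each $\eta>0$ there is $\delta>0$ such that $|h/w_r-1|\le\eta$ on $[t-\delta,t]$ for all large $r$. We prove that, if $w_r\ge r^{-p}$ for some $p$ and all large $r$, then\footnote{For $\alpha>0$ this is an averaging principle of the kind known for loss networks \cite{hk}. For $\alpha=0$ the means may tend to zero, and weak convergence does not give their size.}
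\begin{equation}
h_{n+1}\approx w_r\quad\Longrightarrow\quad h_n\approx\frac{\mu(t)\,w_r}{r(\gamma-\alpha)} . \label{desc}
\end{equation}
Realize the upward jumps of $H_n$ as those points $(u,z)$ of a unit Poisson process on $\mathbb R\times(0,\infty)$ for which $z\le\mu(u)Y_n(u-)$.

\emph{Upper bound.} Take $\eta>0$ with $\zeta=\gamma-\alpha-2\eta>0$. Choose $\delta$ so that on $\cJ=[t-\delta,t]$, for large $r$,
$$
y_n=0,\qquad \mu y_{n+1}\le\alpha+\eta/2,\qquad \lambda B_n\ge\gamma-\eta,\qquad \mu h_{n+1}\le(\mu(t)+\eta)w_r .
$$
Define a random walk $W$ on $\cJ$. It steps up at the points with $z\le r(\alpha+\eta)$. It steps down at the arrivals of size at least $n$, independently thinned to intensity $r(\gamma-\eta)$. Let $v\in[t-\delta/2,t]$. By (\ref{ld}) and the Chernoff bound, outside an event that is negligible uniformly in $v$,
$$
\mu Y_n\le r(\alpha+\eta)\ \text{on}\ \cJ,\qquad H_n(t-\delta)\le\frac{r\zeta\delta}4,\qquad W(v)-W(t-\delta)<-\frac{r\zeta\delta}4 .
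$$
Then $H_n-W$ does not increase while $H_n>0$, so $H_n$ vanishes somewhere in $[t-\delta,v]$. For each $j=1,\dots,H_n(v)$ there is therefore a last time $u\in(t-\delta,v]$ at which $H_n$ jumps from $j-1$ to $j$. On $[u,v]$ we have $H_n\ge j$, and hence $W\ge W(u)$. So $H_n(v)$ is at most the number of upward jumps $u$ of $H_n$ such that $W\ge W(u)$ on $[u,v]$.

The increments of $W$ after a jump are independent of the past. The time $\tau$ that $W$ needs to go one unit down has mean $1/(r\zeta)$. Thus
$$
h_n(v)\le\int_{t-\delta}^v\mu(u)\,\E Y_n(u)\,\Pp(\tau>v-u)\,du+Ke^{-c'r}
\le\frac{(\mu(t)+\eta)w_r}{r\zeta}+Ke^{-c'r}
$$
for some $c'>0$. The last term is $o(w_r/r)$, and $\eta$ is arbitrary.

\emph{Lower bound for $\alpha=0$.} Since $\Pp(H_n>0)\le h_n$, (\ref{ode}) gives $h_n'\ge\mu h_{n+1}-(\mu+r\lambda B_n)h_n$. Hence
$$
h_n(t_r)\ge\int_{t_r-r^{-1/2}}^{t_r}e^{-\int_u^{t_r}(\mu+r\lambda B_n)}\mu(u)h_{n+1}(u)\,du\sim\frac{\mu(t)w_r}{r\gamma}.
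$$

\emph{Lower bound for $\alpha>0$.} Here $\mu(t)w_r\sim r\alpha$ by (\ref{lln}). Fix $T$. For every $u\in[t_r-T/r,t_r]$, the value $H_n(t_r)$ is at least the number of upward jumps in $(u,t_r]$ minus the number of arrivals of size at least $n$ in $(u,t_r]$. On this window the upward jumps differ from the points with $z\le r\alpha$ in a set of mean size
$$
\int_{t_r-T/r}^{t_r}\E|\mu(u)Y_n(u)-r\alpha|\,du ,
$$
which tends to $0$ by (\ref{lln}). By Fatou's lemma, $\liminf h_n(t_r)$ is at least the mean maximum on $[0,T]$ of a walk started at $0$ with upward intensity $\alpha$ and downward intensity $\gamma$. As $T\to\infty$ this mean tends to $\sum_{j\ge1}(\alpha/\gamma)^j=\alpha/(\gamma-\alpha)$. This proves (\ref{desc}).

\medskip
\noindent\emph{Step 5. Iteration.} Let $\kappa_{\ell+1}(t)<\kappa<\kappa_\ell(t)$. Then $y_{\ell+1}(t)>0$, and $h_{\ell+1}\approx ry_{\ell+1}(t)$ by (\ref{lln}). Apply (\ref{desc}) with $n=\ell$. Then apply it with $n=\ell-1,\dots,1$, for which $\alpha=0$. The case $\kappa>\kappa_1(t)$ is contained in (\ref{lln}). We have proved the main result.

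\medskip
\textit{{\bf Theorem 2.} Let $m<\infty$, and let $\lambda$ and $\mu$ be bounded, continuous and satisfy (\ref{ass}). Fix $t$ with $\lambda(t)\mu(t)>0$, and let $r\to\infty$, $K/r\to\kappa\in(0,\infty)$. Let $y_n$ and $\kappa_n$ be as in (\ref{fluid}) and (\ref{thr}). If $\kappa>\kappa_1(t)$, then $I_K(t)\sim ry_1(t)$. If $\kappa_{\ell+1}(t)<\kappa<\kappa_\ell(t)$ for some $\ell\ge1$, then
$$
\theta(t)=\frac{\mu(t)y_{\ell+1}(t)}{\lambda(t)B_\ell}\in(0,1)
\qquad\text{and}\qquad
I_K(t)\sim\frac{\theta(t)}{1-\theta(t)}\prod_{n=1}^{\ell-1}\frac{\mu(t)}{r\lambda(t)B_n}.
$$
For constant intensities the condition is $m_{\ell+1}<\kappa<m_\ell$, and $\theta=(\kappa-m_{\ell+1})/B_\ell$.}
\medskip

The idle probability of station $K$ is $I_K(t)-I_{K-1}(t)$. By Theorem~1 it lies between the difference quotients of $I$ over $[K-\lceil\varepsilon r\rceil,K]$ and $[K,K+\lceil\varepsilon r\rceil]$. Letting $r\to\infty$ and then $\varepsilon\to0$, we may differentiate the formula of Theorem~2 in $\kappa$.

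\medskip
\textit{{\bf Corollary 1.} In the second case of Theorem~2, suppose that $y_{\ell+1}(t;\cdot)$ is differentiable at $\kappa$; by convexity this excludes at most countably many $\kappa$. Then
$$
\Pp(X_K(t)=0)\sim\frac{\partial_\kappa y_{\ell+1}(t;\kappa)}{(1-\theta(t))^2}\prod_{n=1}^{\ell}\frac{\mu(t)}{r\lambda(t)B_n}.
$$}

Admission control alone cannot produce the staircase. Let the intensities be constant, and consider a policy that uses only the past and never discards an admitted customer. It admits batches only while some server is idle. If $\widetilde I$ is its time-averaged mean number of idle servers, it admits customers at a mean rate of at most $rm\widetilde I$ and serves them at rate $K-\widetilde I$. In the long run, therefore, $\widetilde I\ge K/(1+rm)$, which stays bounded away from zero.

\subsection{The thresholds for constant intensities}

From now until the end of Section~3 the intensities are constant. Then $\rho_n=rm_n$, and $\rho=\rho_1$ is the offered load. Equating the probability flows between $\{H_n\le j\}$ and $\{H_n>j\}$ gives
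\begin{equation}
\E[Y_nf(H_n+1)]=rB_n\,\E f(H_n)\qquad\text{whenever } f(0)=0. \label{bal}
\end{equation}
Let $D_n=N_n-K+H_n$ be the number of stations beyond $K$ with at least $n$ customers, and let $d_n=\E D_n$. Thus
\begin{equation}
h_n=K-\rho_n+d_n. \label{hd}
\end{equation}
The process $D_n$ jumps up when an arrival of size at least $n$ finds $H_n=0$. It jumps down with intensity $D_n-D_{n+1}$. Equating the two mean rates and summing over levels, we get
\begin{equation}
d_n=r\sum_{j\ge n}B_j\Pp(H_j=0)\le\rho_n\Pp(N_n\ge K). \label{d}
\end{equation}

Fix $\ell$ with $B_\ell>0$. Let $r\to\infty$ with
\begin{equation}
K/r\to m_\ell,\qquad (K-\rho_\ell)/\sqrt{\rho_\ell}\to\beta\in[-\infty,\infty]. \label{win}
\end{equation}
Since $m_{\ell+1}<m_\ell$, (\ref{d}) shows that $d_{\ell+1}$ is exponentially small. We find $h_\ell$ in three cases.

\medskip
\noindent\emph{Finite $\beta$.} Let $U$ count the upward jumps of $D_\ell$, and let $\cM$ be the compensated count of its downward jumps. For $s\le0$,
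$$
D_\ell(0)=e^sD_\ell(s)+\int_{(s,0]}e^u\,dU+\int_s^0e^uD_{\ell+1}\,du-\int_{(s,0]}e^u\,d\cM .
$$
Let $\Xi$ be the supremum over $s\le0$ of the absolute value of the last two terms taken together. The martingale $\int_{-\infty}^se^u\,d\cM$ has variance at most $d_\ell/2$, so Doob's inequality gives $\E\Xi\le d_{\ell+1}+3\sqrt{d_\ell}$.

Always $D_\ell\ge(N_\ell-K)^+$, so $D_\ell(0)\ge e^s(N_\ell(s)-K)^+-\Xi$ for every $s$. Now let $s$ be the last upward jump before time $0$, which exists by ergodicity. Then $D_\ell(s)=N_\ell(s)-K$ and the integral against $dU$ vanishes. So $D_\ell(0)\le e^s(N_\ell(s)-K)+\Xi$ for this $s$. Hence
\begin{equation}
\Bigl|d_\ell-\E\sup_{s\ge0}e^{-s}(N_\ell(-s)-K)^+\Bigr|\le d_{\ell+1}+3\sqrt{d_\ell}. \label{refl}
\end{equation}

The process $N_\ell$ is a stationary $M/G/\infty$ queue with arrival intensity $rB_\ell$. Put $G^r(s)=(N_\ell(-s)-\rho_\ell)/\sqrt{\rho_\ell}$. Its Gaussian limit is classical, and we recall the argument because we need a moment bound. The covariance of $N_\ell(0)$ and $N_\ell(s)$ is the mean number of batches counted in both. By the central limit theorem for Poisson counts, the finite-dimensional distributions of $G^r$ converge to those of the centred stationary Gaussian process $G_\ell$ with
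\begin{equation}
\E G_\ell(0)G_\ell(s)=e^{-s}\sum_{j\ge0}\frac{s^j}{j!}\,\frac{m_{\ell+j}}{m_\ell},\qquad s\ge0. \label{cov}
\end{equation}
The arrivals and the departures of the queue are each Poisson, of intensity $rB_\ell\le\rho_\ell$. So $G^r(s)-G^r(0)$ is a difference of two centred and scaled Poisson processes. It follows that $G^r$ is tight with continuous limits, and that $\sup_{s\le T}|G^r(s)|$ has $L^2$-norm at most $1+4\sqrt T$. Consequently the $L^2$-norm of $\sup_{s\ge T}e^{-s}|G^r(s)|$ is bounded and tends to $0$ as $T\to\infty$, uniformly in $r$.

The expectation in (\ref{refl}), divided by $\sqrt{\rho_\ell}$, therefore converges to\footnote{For unit batches, limits of this type go back to \cite{newell,aldous}.}
\begin{equation}
\psi_\ell(\beta)=\E\sup_{s\ge0}e^{-s}(G_\ell(s)-\beta)^+<\infty. \label{psi}
\end{equation}
Now (\ref{refl}) gives first $d_\ell=O(\sqrt r)$ and then $d_\ell/\sqrt{\rho_\ell}\to\psi_\ell(\beta)$. By (\ref{hd}), $h_\ell/\sqrt{\rho_\ell}\to\beta+\psi_\ell(\beta)$. This limit is at least $\E\max(G_\ell(0),\beta)>0$.

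\medskip
\noindent\emph{The case $\beta=\infty$.} Since $d_\ell$ does not increase with $K$, the case $\beta=0$ gives $d_\ell=O(\sqrt r)$. So $h_\ell\sim K-\rho_\ell$.

\medskip
\noindent\emph{The case $\beta=-\infty$.} Write $H=H_\ell$, $Y=Y_\ell$, $A=rB_\ell$ and $\Gamma=\rho_\ell-K$. Then $\Gamma/\sqrt r\to\infty$ and $\Gamma=o(r)$. We have
$$
Y=A-\Gamma+Z-H,\qquad\text{where } Z=\rho_{\ell+1}-N_{\ell+1}+D_{\ell+1}.
$$
Here $\E Z^4=O(r^2)$, because $\E D_{\ell+1}^4\le(d_{\ell+1}\E N_{\ell+1}^8)^{1/2}\to0$. Taking $f(x)=x$ and $f(x)=x^2$ in (\ref{bal}) gives
\begin{gather}
\E[(\Gamma+H-Z)H]=\E Y, \label{m1}\\
\E[(\Gamma+H-Z)H^2]=\E[Y(2H+1)]\le2A\,\E H. \label{m2}
\end{gather}
The product $(Z-H-\Gamma/2)H^2$ can be positive only if $Z>\max(H,\Gamma/2)$, so it is at most $2Z^4/\Gamma$. Hence (\ref{m2}) yields
$$
\tfrac12\Gamma\,\E H^2\le2A(\E H^2)^{1/2}+2\E Z^4/\Gamma .
$$
Thus $(\E H^2)^{1/2}=O(r/\Gamma)=o(\sqrt r)$. It follows that $\E H^2$, $\E|ZH|$ and $\E Y-A$ are all $o(r)$. Then (\ref{m1}) gives $\Gamma h_\ell\sim A$.

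\medskip
In all three cases, (\ref{desc}) applies with $\alpha=0$ to every $n<\ell$, since $m_\ell<m_n$ and $y_{n+1}=0$. This gives the following result.

\medskip
\textit{{\bf Theorem 3.} Let the intensities be constant, $m<\infty$ and $B_\ell>0$. Let $\psi_\ell$ be defined by (\ref{cov}) and (\ref{psi}). As $r\to\infty$ under (\ref{win}),
$$
I_K\prod_{n=1}^{\ell-1}(rB_n)\sim
\begin{cases}
rB_\ell/(\rho_\ell-K), & \beta=-\infty,\\
\sqrt{\rho_\ell}\,\bigl(\beta+\psi_\ell(\beta)\bigr), & \beta\in\mathbb R,\\
K-\rho_\ell, & \beta=\infty .
\end{cases}
$$}

\subsection{Comparison with pure blocking}

Customers arrive at rate $\rho$, and the first $K$ stations serve them at rate $K-I_K$. By (\ref{hd}), the fraction of customers lost is $\pi_K=d_1/\rho$. Write $N=N_1$ and $p_K=\Pp(N=K)$. Under pure blocking, the fraction lost and the probability that all servers are busy both equal $\Erl(K,\rho)=p_K/\Pp(N\le K)$, see \cite{sev}. Theorem~1 gives $\pi_K\le\Erl(K,\rho)$ and $\Pp(H_1=0)\ge\Erl(K,\rho)$. By (\ref{d}),
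\begin{equation}
\pi_K=\frac{\Pp(H_1=0)}{m}+\frac{d_2}{\rho}\ge\frac{\Erl(K,\rho)}{m}. \label{pi}
\end{equation}

Let $r\to\infty$ and $(K-\rho)/\sqrt\rho\to\beta$. For finite $\beta$ we have shown that $\sqrt\rho\,\pi_K\to\psi_1(\beta)$. Also $\sqrt\rho\,\Erl(K,\rho)\to\varphi(\beta)/\Phi(\beta)$, where $\varphi$ and $\Phi$ are the standard normal density and distribution function \cite{jag}.

For $\beta=-\infty$, the number of idle servers under pure blocking is dominated by a geometric variable with ratio $K/\rho$. So
$$
\rho-K\le\rho\,\pi_K\le\rho\,\Erl(K,\rho)\le\rho-K+\frac K{\rho-K},
$$
and $\pi_K\sim\Erl(K,\rho)$.

Finally let $\beta=\infty$. Then $\Erl(K,\rho)\sim p_K$, which may be exponentially small, so we need estimates relative to $p_K$. Since $\rho_2=\rho(1-1/m)$ and $K>\rho$, (\ref{d}) gives
$$
d_2\le\rho m\,\Pp(N_2=K)=\rho m\,p_K\,e^{r}(1-1/m)^K=o(p_K),
$$
because $e(1-1/m)^m<1$. By (\ref{pi}) it remains to prove that $\limsup\Pp(H_1=0)/p_K\le1$.

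Put $z=K/\rho$ and $w=z/(z-1)=K/(K-\rho)=o(\sqrt K)$. Fix $R>1$, and let $J\ge0$ be the least integer with $z^{J+1}\ge R$. Then $z^J\le R$ and $J\le w\log R$. For every integer $i$ we have $\Pp(N=K+i)\le z^{-i}p_K$, whence
\begin{equation}
\Pp(N\ge K-J)\le z^Jw\,p_K,\qquad \E(N-K)^+\le w^2p_K. \label{poi}
\end{equation}
Define $f(j)=0$ for $j\le K-J$, and $f(j+1)=zf(j)+1$ for $j\ge K-J$. Then
$$
f(K+1)\ge(1-1/R)z^Jw,\qquad f(j)\le f(K+1)/z\quad(j\le K).
$$
Let $Q=K-H_1\le N$ be the number of busy servers. By (\ref{bal}), $r\E[f(Q+1);Q<K]=\E[Y_1f(Q)]$. This can be written as
\begin{equation}
rf(K+1)\Pp(Q=K)=r\Pp(Q\ge K-J)+\E[(rz-Y_1)f(Q)]. \label{test}
\end{equation}
We have $rz=K/m$ and $Y_1\ge Q-N_2$. So on the event $f(Q)>0$,
$$
rz-Y_1\le\bigl(N_2-(1-1/m)K+J\bigr)^+ .
$$
Given $N$, the variable $N_2$ is binomial with parameters $N$ and $1-1/m$. The conditional mean of the right side is therefore at most $\sqrt N+(N-K)^++J\le\sqrt K+2(N-K)^++J$. Dividing (\ref{test}) by $rf(K+1)p_K$ and using (\ref{poi}), we get
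$$
\frac{\Pp(Q=K)}{p_K}\le\frac R{R-1}+\frac mK\Bigl((\sqrt K+J)Rw+2w^2\Bigr)=\frac R{R-1}+o(1).
$$
Letting $R\to\infty$ completes the argument.

\medskip
\textit{{\bf Theorem 4.} Let the intensities be constant and $m<\infty$. For all $K$ and $r$,
$$
\Erl(K,\rho)/m\le\pi_K\le\Erl(K,\rho).
$$
If $r\to\infty$ and $(K-\rho)/\sqrt\rho\to\beta$, then $\pi_K/\Erl(K,\rho)$ tends to $1$ for $\beta=-\infty$, to $\psi_1(\beta)\Phi(\beta)/\varphi(\beta)$ for finite $\beta$, and to $1/m$ for $\beta=\infty$.}
\medskip

Station $K$ is busy with probability $\rho(\pi_{K-1}-\pi_K)$. If instead every batch stays at the first idle station it meets, this probability is $\rho(\Erl(K-1,\rho)-\Erl(K,\rho))$. Since $p_{K-1}/p_K=K/\rho$, Theorem~4 shows that the gain at the front of the series is paid for by the distant stations.

\medskip
\textit{{\bf Corollary 2.} For constant intensities, if $r\to\infty$ and $K/\rho\to z>1$, then the utilization of station $K$ is asymptotically $1/m$ times its utilization in the series with pure blocking.}

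\subsection{An iterated Erlang formula}

For $x>0$ and $A>0$, consider the birth-and-death chain with birth intensity $(x-i)^+$ in state $i\ge0$ and death intensity $A+(i-x)^+$ in state $i\ge1$. Let $\cE(x,A)$ be its stationary mean. The stationary law lives on $\{0,\dots,k\}$, where $k=\lceil x\rceil$. For integer $x$, $\cE(x,A)$ is the mean number of idle servers in Erlang's system with $x$ servers and load $A$. The function $\cE$ increases with $x$. Since the mean drift is zero, $x-A\le\cE(x,A)\le x$. Let $\cE_n=\cE(\cdot,rB_n)$, with $\cE_n$ the identity if $B_n=0$, and define the decreasing limit
$$
\widehat I_K=\lim_{L\to\infty}\cE_1\circ\dots\circ\cE_L(K).
$$

We first find a non-decreasing function $g$, with $g(-1)=0$, such that
\begin{equation}
(x-i)g(i)-Ag(i-1)\ge\cE(x,A)-i,\qquad i\ge0. \label{g}
\end{equation}
As in Stein's method, solve the Poisson equation of the chain on $\{0,\dots,k\}$ with right side $\cE(x,A)-i$. For $0\le i<k$ let $g(i)$ be the increment of the solution from $i$ to $i+1$, and put $g(i)=g(k-1)$ for $i\ge k$. Then (\ref{g}) is an equality for $i\le k$. Write $\Delta_i=g(i)-g(i-1)$, so that $\Delta_k=0$. Taking first and second differences of these equalities gives
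\begin{gather*}
g(i)+A\Delta_i-(x-i-1)\Delta_{i+1}=1,\qquad 0\le i<k,\\
A(\Delta_{i-1}-\Delta_i)=2\Delta_i+(x-i-1)(\Delta_i-\Delta_{i+1}),\qquad 1\le i<k .
\end{gather*}
For $i=k-1$ the last right side is $(2+x-k)\Delta_{k-1}$, and for smaller $i$ we have $x-i-1>0$. By downward induction, $\Delta_0,\dots,\Delta_{k-1}$ and the differences $\Delta_{i-1}-\Delta_i$ are positive multiples of $\Delta_{k-1}$. As $g(k-1)+A\Delta_{k-1}=1$, they are positive and $g(k-1)<1$. So $g$ is non-decreasing, and (\ref{g}) extends to $i>k$.

Suppose now that batches have size at most $L$. The finite chain $(H_1,\dots,H_L)$ is monotone, by the coupling of Section~3.1. By (\ref{dyn}), each of its jumps is between comparable states. Harris's theorem \cite{harris} states that a chain with these two properties preserves the class of laws under which increasing functions are non-negatively correlated. Point masses belong to this class, and hence so does the stationary law. Take $x=h_{n+1}$ and $A=rB_n>0$. Then (\ref{bal}) and (\ref{g}) give
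\begin{align*}
0&=\E[(H_{n+1}-H_n)g(H_n)-Ag(H_n-1)]\\
&\ge\E[(x-H_n)g(H_n)-Ag(H_n-1)]\ge\cE_n(h_{n+1})-h_n .
\end{align*}
Since $h_{L+1}=K$, we get $I_K\ge\cE_1\circ\dots\circ\cE_L(K)$.

For a general distribution, cut every batch down to size at most $L$. This keeps $B_1,\dots,B_L$. It lowers every $X_k$ and lowers $\E N_1$ by $\rho_{L+1}$, so it raises $I_K$ by at most $\rho_{L+1}$. Letting $L\to\infty$ gives $I_K\ge\widehat I_K$.

For unit batches equality is clear. For $K=1$, (\ref{bal}) gives $h_n=h_{n+1}/(1+rB_n)=\cE_n(h_{n+1})$, so equality holds again.

Finally let $m_{\ell+1}<\kappa<m_\ell$, where $\ell\ge0$ and $m_0=\infty$. From $\cE(x,A)\ge x-A$ we get $\widehat I_K\ge\cE_1\circ\dots\circ\cE_\ell(K-\rho_{\ell+1})$ for large $r$. If $A\to\infty$ and $x/A\to\theta\in[0,1)$, the ratios of successive stationary probabilities are at most $x/A$ and tend to $\theta$, and the first is asymptotic to $x/A$. Hence $\cE(x,A)\sim x/(A-x)$. The lower bound for $\widehat I_K$ therefore matches Theorem~2.

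\medskip
\textit{{\bf Theorem 5.} Let the intensities be constant and $m<\infty$. Then $I_K\ge\widehat I_K$ for all $K$ and $r$. Equality holds for unit batches, and for $K=1$, where both sides equal $\prod_n(1+rB_n)^{-1}$.\footnote{The case $K=1$ is due to Marin and Rossi \cite{marin}.} If $r\to\infty$ and $K/r\to\kappa\in(0,\infty)\setminus\{m_1,m_2,\dots\}$, then $I_K\sim\widehat I_K$.}

\section{Numerical examples}

\subsection{Example 1}

Take the data of \cite[Example~2]{zrsk}: $\lambda(t)=0.8+0.1\sin2\pi t$, $\mu=1$ and $b_n=2^{-n}$. Then $\rho_n(t)=r2^{1-n}\nu(t)$, where
$$
\nu(t)=1.6+\frac{0.2\sin2\pi t-0.8\pi\cos2\pi t}{1+16\pi^2},\qquad |\nu(t)-1.6|<0.016 .
$$
Let $\kappa=2.4\cdot2^{-\ell}$ with $\ell\ge1$. For $n>\ell$ the functions $f_n=\kappa-2^{1-n}\nu$ are positive and satisfy $f_n'=f_{n+1}-f_n-\lambda B_n$. So $f_n=\cR_nf_{n+1}$, and since $f_n\to\kappa$ uniformly, $y_n=f_n$ for $n>\ell$. Moreover $y_{\ell+1}<\lambda B_\ell$ everywhere, also for slightly larger $\kappa$. Hence $\kappa_{\ell+1}(t)<\kappa<\kappa_\ell(t)$ for all $t$, and Theorem~2 gives
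$$
I_K(t)\sim\frac{2.4-\nu(t)}{2\lambda(t)+\nu(t)-2.4}\cdot\frac{2^{(\ell-1)(\ell-2)/2}}{(r\lambda(t))^{\ell-1}} .
$$
The first $1.2r$, $0.6r$ and $0.3r$ stations thus have mean idle capacities of order $1$, $r^{-1}$ and $r^{-2}$.

\subsection{Example 2}

Let the intensities be constant and the batch size geometric with mean $m$. The covariance (\ref{cov}) equals $e^{-s/m}$ for every $\ell$, so all thresholds have the same function $\psi$. Writing $G_\ell(s)=e^{s/m}\mathcal W(e^{-2s/m})$ with a Wiener process $\mathcal W$, we find
$$
\psi(0)=\E\sup_{0<u\le1}u^{(m-1)/2}\,\mathcal W(u)^+ .
$$
As $m$ grows from $1$ to $\infty$, this decreases from $\sqrt{2/\pi}=\varphi(0)/\Phi(0)$ to $1/\sqrt{2\pi}$. At critical load, the limiting ratio of the optimal loss to Erlang's loss therefore decreases from $1$ to $1/2$. In underload it is $1/m$.

For a small system, take $K=2$, $r=1$ and batches of size exactly $2$. The unordered contents $00$, $10$, $11$, $20$, $21$, $22$ have stationary probabilities proportional to $14$, $14$, $6$, $16$, $18$, $17$. So $I_2=58/85\approx0.682$. The bound of Theorem~5 is $22/35\approx0.629$, and pure blocking leaves $0.8$ servers idle on average.

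\section{Conclusion}

For identical exponential servers, queue skipping in series gives the best utilization that any admissible policy can reach, although each station looks only at its own content. The staircase has a simple explanation. On step $\ell$ almost every one of the first $K$ stations holds at least $\ell$ customers. A station that drops below $\ell$ is refilled within a time of order $1/r$. To become idle it must complete $\ell-1$ further services in that time, and each of them costs a factor of order $1/r$.

Three questions remain open: the behaviour on the curves $\kappa=\kappa_\ell(t)$ for time-varying intensities, the asymptotics of $I_K$ for $K=o(r)$, and stations of unequal speed. In the last case the counts $H_n$ no longer form a Markov chain.

\end{document}
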